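\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\Hg}{\mathrm{H}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimensionality Reduction by Homeomorphisms:\\ Persistent Homology of Distance-Based Filtrations\\ and Kernel Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projections are known to preserve the persistent homology of a few filtrations, each time through a formula for the radii of enclosing balls. No such formula is available for a kernel sum with coefficients of both signs, or for a general function of the distances to the data. We show that none is needed. Let $P$ be a set of $n$ points in $\R^D$ and $G$ a Gaussian random projection onto $\R^t\subset\R^D$, with $t=O(\e^{-2}\log n)$. With high probability, $G|_P$ extends to a \emph{homeomorphism of $\R^D$} that preserves, within a factor $e^{\e}$, the distance from every point of space to every point of $P$. Hence the persistent homology of every continuous function of these distances that is stable under relative errors can be recovered in dimension $t+1$, in all degrees, up to an $\e$-interleaving. For a Gaussian kernel $K$ of fixed bandwidth, $O(\e^{-2})$ dimensions preserve the persistence above level zero of all sums $\frac1n\sum_p h_pK(\cdot,p)$ with $\frac1n\sum_p h_p^2\le1$, simultaneously and up to additive error $\e$. This is optimal, even among nonlinear, data-dependent maps of the points.

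The proof moves the data continuously onto the subspace. A decomposition lemma for signed weights, combined with convex duality, yields a flow that carries the rest of space along.
\end{abstract}

\section{Introduction}

Persistent homology (PH) summarizes a point cloud $P\subset\R^D$ through the changing topology of the sublevel sets of a function $F$ built from $P$. The choice of $F$ determines what the summary sees and how it reacts to outliers, while the dimension $D$ largely determines its cost. Ideally one would reduce the dimension first, by a map that does not look at the data, and remain free to choose $F$ afterwards.

\paragraph*{Filtrations built from distances}
Most functions in use depend on a point $x$ only through the distances $\|x-p\|$, $p\in P$. This holds for the distance to $P$, for the $k$-distance~\cite{CCM}, and for the Gaussian kernel distance of Phillips, Wang and Zheng~\cite{PWZ}, whose sublevel sets are the superlevel sets of a kernel density estimate (KDE). It holds for their approximation of the kernel distance, the Gaussian kernel power distance (GKPD). It also holds for \emph{kernel machines} $\sum_p a_pK(x,p)$ with coefficients of both signs, such as support vector classifiers and differences of two KDEs. The topology of classifiers has been used for model selection~\cite{RVM}.

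\paragraph*{Random projections and Persistent Homology}
The Johnson--Lindenstrauss (JL) Lemma~\cite{JL} preserves the distances within $P$ in dimension $O(\e^{-2}\log n)$. Sheehy~\cite{Sheehy} proved that it preserves the PH of the distance to $P$. Lotz~\cite{Lotz} replaced $\log n$ by a squared Gaussian width, and Arya et al.~\cite{ABDL} treated the $k$-distance and asked about kernels.

Boissonnat and Dutta~\cite{BD23}, whose paper is our starting point, identified two obstacles for the GKPD: the kernel is nonlinear in the squared distance, and the weights must be recomputed in the image. They replaced linear projections by random Fourier features~\cite{RR,CP} and compared enclosing balls in feature space. The conference version~\cite{BD24} obtains dimension $O(\e^{-2}\log n)$ under a stable rank condition, and Dutta and Dutta~\cite{DD} extend the approach to manifolds.

All these proofs write the filtration as a union of balls, and express enclosing radii through pairwise distances with nonnegative coefficients. Superlevel sets of a Gaussian KDE are also unions of power balls~\cite{CC}, and random projections preserve the maximum of a KDE up to relative error~\cite{LLMPT,LMW}, but both facts use the positivity of the coefficients. A single kernel sum can be shortened by sampling its terms, as in~\cite{JKPV}; that reduction depends on the data and on the coefficients.

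\paragraph*{Terminal embeddings}
Narayanan and Nelson~\cite{NN}, following~\cite{EFN,MMMR}, extended a JL map on $P$ to a map $\R^D\to\R^{t+1}$ that preserves the distances from all points of $\R^D$ to $P$; see~\cite{CIR} for infinite $P$. Such a map preserves the \emph{values} of the functions above, but gives no control of their topology. Continuity has been obtained almost everywhere, or near $P$~\cite{BCHI}, and even a continuous map may create or destroy homology.

\subsection{Our Contribution}

Informally, we prove that a random projection of the data is induced by a change of coordinates of the whole space that almost preserves every distance to the data. Let $G$ be a Gaussian projection onto $\R^t\subset\R^D$. The first three statements below hold with high probability; the formal versions are in Section~\ref{sec:main}.

\begin{enumerate}
\item For $t=O(\e^{-2}\log n)$ there is a homeomorphism $\Psi$ of $\R^D$ such that $\|\Psi(x)-Gp\|$ is within a factor $e^\e$ of $\|x-p\|$ for all $x\in\R^D$ and $p\in P$ (Theorem~\ref{thm:homeo}). If each $x$ may ignore a fraction $m$ of the data, then $t=O(\e^{-2}\log(1/m))$ suffices.
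\item Consequently, one projection preserves the PH of \emph{every} continuous function of the distances to $P$ that is stable under relative errors (Theorem~\ref{thm:ph}). No convexity or monotonicity is required. All degrees are read off in a half-space of $\R^{t+1}$, and in $\R^t$ if the function is nondecreasing in the distances. In particular, long bars occur only in degrees at most $t$ or at least $D-t-1$.
\item For Gaussian kernel machines of a fixed bandwidth with normalized coefficients, $t=O(\e^{-2})$ suffices for additive error $\e$, for all such machines at once (Theorem~\ref{thm:kernel}). The bound does not involve $n$, $D$ or the diameter.
\item No map of the points achieves the last guarantee in dimension $o(\e^{-2})$ (Theorem~\ref{thm:lower}).
\end{enumerate}

The homeomorphism is used only in the analysis; an algorithm just applies $G$. We deduce a polynomial-time additive approximation scheme for the PH of Lipschitz functions of the distances with bounded support (Corollary~\ref{cor:alg}). We also deduce that a \emph{linear} projection preserves the PH of the GKPD with recomputed weights, with no condition on the data (Corollary~\ref{cor:gkpd}). Here the balls are centered in the ambient space, as in~\cite{PWZ}, and the target space again carries the Gaussian kernel.

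The proof borrows several ideas. The interpolation between $P$ and $GP$ is the one used for the Kneser--Poulsen problem~\cite{BC}, realized here without extra dimensions. Our main lemma is a signed, infinitesimal counterpart of the Decomposition Lemma of~\cite{BD23}. Duality at the nearest data point, and distortion on a convex hull, come from terminal embeddings~\cite{MMMR,NN}. Discarding badly distorted points is as in~\cite{MMR}, and building a map by integrating a vector field is the classical path method~\cite{Moser}. The new observation is that the extension problem, which needs an extra coordinate when posed for positions, is convex and solvable inside $\R^D$ when posed for velocities.

\paragraph*{Organization of paper}
Section~\ref{sec:back} fixes notation. Section~\ref{sec:motion} describes the motion of the data and proves the decomposition lemma. Section~\ref{sec:flow} turns it into homeomorphisms. The main results are proved in Section~\ref{sec:main}, and Section~\ref{sec:concl} lists open questions.

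\section{Background}\label{sec:back}

Throughout, $1\le t<D$, and $\R^t$ is identified with $\R^t\times\{0\}\subset\R^D$. The letters $C,C_1,c$ and the $O$-notation denote positive absolute constants. For a probability measure $\mu$ on a finite set $P$ we assume that all weights are positive, and write $\|\cdot\|_s$ for the norm of $L^s(\mu)$ and $s'=s/(s-1)$. An unmarked norm is Euclidean.

\subsection{Persistent Homology}

We use singular homology with coefficients in a field. The \emph{sublevel module} of a continuous function $F$ in degree $j$ is the family $\Hg_j(\{F<\alpha\})$, with the maps induced by inclusion. Superlevel modules are defined with $\{F>\alpha\}$. Two modules are \emph{$\e$-interleaved} if there are morphisms in both directions that shift the parameter by $\e$ and whose composites are the structure maps. \emph{Multiplicative $e^\e$-interleavings} use the shift $\alpha\mapsto e^\e\alpha$, $\alpha>0$. When the maps between distinct levels have finite rank, an $\e$-interleaving bounds the bottleneck distance between the persistence diagrams by $\e$~\cite{CSGO}.

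If $\Psi$ is a homeomorphism and $|F-F'\circ\Psi|\le\e$, then $\Psi$ and $\Psi^{-1}$ induce an $\e$-interleaving of the modules of $F$ and $F'$ in every degree. The multiplicative case is the same.

\subsection{Distance-Based Functions; Kernels}

\begin{definition}
Let $P$ be finite, and let $\Phi$ be a continuous real function on the vectors in $[0,\infty)^P$ having at most one zero coordinate. Its \emph{distance-based function} is $F(x)=\Phi\big((\|x-p\|)_{p\in P}\big)$. We call $\Phi$ \emph{additively stable} if, for every $\e>0$, multiplying the coordinates by arbitrary factors in $[e^{-\e},e^\e]$ changes $\Phi$ by at most $\e$. We call $\Phi\ge0$ \emph{multiplicatively stable} if this changes $\Phi$ by a factor of at most $e^\e$.
\end{definition}

The distance $d_P$ to $P$ and the $k$-distance are multiplicatively stable. For a partition of $P$ into two classes $A$ and $B$, the nearest-neighbor margin $(d_A-d_B)/(d_A+d_B)$ is additively stable. So is $\sum_p a_pk_p(\|x-p\|)$ when $\sum|a_p|\le1$ and $r|k_p'(r)|\le1$. This covers Gaussian, Laplace and Cauchy kernels of arbitrary bandwidths.

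The Gaussian kernel is $K(x,y)=\exp(-\|x-y\|^2/2\sigma^2)$. For $h:P\to\R$ we consider the \emph{kernel machine}
\[ f_h(x)=\int h(p)K(x,p)\,d\mu(p), \]
and write $f^+=\max(f,0)$. The KDE is $f_1$. Every sum $\sum a_pK(\cdot,p)$ with $\sum|a_p|=1$ has this form, with $\mu=|a|$ and $h=\pm1$.

For uniform $\mu$, the GKPD~\cite{PWZ,BD23} is the function $F_P\ge0$ given by
\begin{equation}\label{eq:gkpd}
F_P(x)^2=\min_{p\in P}\big(2-2K(x,p)+W(p)\big),\qquad W(p)=1-2f_1(p)+\iint K\,d\mu\,d\mu\ \ge 0 .
\end{equation}
With the weights $W$ held fixed, it is nondecreasing in the distances and multiplicatively stable, because $1-e^{-u}$ is increasing, concave and zero at $0$.

\subsection{Random Projections}

A \emph{Gaussian projection} is a $t\times D$ matrix with independent $N(0,1/t)$ entries. For any linear map $G:\R^D\to\R^t$ put
\[ \Delta(v)=\big|\,\|Gv\|-\|v\|\,\big|, \]
so that $\Delta(\lambda v)=|\lambda|\Delta(v)$. Let $w(T)=\E\sup_{v\in T}|\ip{g}{v}|$, with $g$ a standard Gaussian vector. Let $S_P$ be the set of unit vectors $(p-q)/\|p-q\|$ with $p\ne q$ in $P$.

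\begin{theorem}[Matrix deviation inequality~\cite{LMPV}]\label{thm:dev}
Let $G$ be a Gaussian projection and $T$ a subset of the unit ball. For every $u\ge0$, with probability at least $1-2e^{-u^2}$,
\[ \sup_{v\in T}\Delta(v)\le C\,(w(T)+u)/\sqrt t . \]
\end{theorem}

Integrating the tail gives, for $s\ge1$,
\begin{equation}\label{eq:mom}
\big(\E\sup\nolimits_T\Delta^s\big)^{1/s}=O\big((w(T)+\sqrt s)/\sqrt t\big).
\end{equation}
We also use the chi-square bound of~\cite{DG}: for a unit vector $u$ and $0<a<1$,
\begin{equation}\label{eq:small}
\Pr[\|Gu\|\le a]\le(a^2e^{1-a^2})^{t/2}\le(a\sqrt e)^t .
\end{equation}

\section{Moving the Data onto a Subspace}\label{sec:motion}

In this section $G:\R^D\to\R^t$ is any linear map, regarded as a $D\times D$ matrix. We join it to an isometry by a path along which the length of each vector $v$ changes at speed at most $\Delta(v)$. A dot denotes the derivative in $\theta$.

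\begin{lemma}\label{l:path}
There is a smooth family of linear maps $L_\theta:\R^D\to\R^D$, $0\le\theta\le\pi/2$, with $L_0$ orthogonal and $L_{\pi/2}=G$, such that for all $v$ and $\theta$:
\begin{enumerate}
\item[(a)] $\|L_\theta v\|\ge\min(\|v\|,\|Gv\|)$;
\item[(b)] $|\ip{\dot L_\theta v}{L_\theta v}|\le\Delta(v)\|L_\theta v\|$;
\item[(c)] if $L_\theta v=0$, then $\|\dot L_\theta v\|\le\Delta(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:path}]
Take a singular value decomposition $G=U_1\operatorname{diag}(s_j)U_2$ and put
\[ L_\theta=U_1\operatorname{diag}\Big(\sqrt{\cos^2\theta+s_j^2\sin^2\theta}\Big)U_2 . \]
An entry with $s_j=0$ equals $\cos\theta$, so the family is smooth on the closed interval. With $a=\|v\|$ and $b=\|Gv\|$ we have $\|L_\theta v\|^2=a^2\cos^2\theta+b^2\sin^2\theta$, which gives (a). Differentiating,
\[ \ip{\dot L_\theta v}{L_\theta v}=(b-a)\big(\sin\theta\cdot a\cos\theta+\cos\theta\cdot b\sin\theta\big). \]
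By Cauchy--Schwarz the second factor is at most $\|L_\theta v\|$, which gives (b). Finally, if $L_\theta v=0$ and $v\neq0$, then $\theta=\pi/2$ and $Gv=0$. Hence $\|\dot L_\theta v\|=\|v\|=\Delta(v)$.
\end{proof}

Fix $x\in\R^D$ and $\theta$, and abbreviate $L=L_\theta$ and $r_p=\|x-Lp\|$. A finite signed measure $b$ of compact support is \emph{balanced} at $(x,\theta)$ if $\int(x-Lp)\,db(p)=0$. We set
\[ I(b)=\Big|\int\ip{\dot Lp}{x-Lp}\,db(p)\Big| . \]
For balanced $b$, the quantity $\frac12\int r_p^2\,db$ changes at speed $I(b)$, however $x$ moves. Balanced measures are therefore the obstructions to keeping the distances constant. The next lemma bounds them in terms of differences of data points.

\begin{lemma}[Signed Decomposition Lemma]\label{l:dec}
If $b$ is balanced at $(x,\theta)$, then for every point $q$,
\[ I(b)\le r_q\,\Delta\Big(\int(p-q)\,db(p)\Big)+\int\|L(p-q)\|\,\Delta(p-q)\,d|b|(p). \]
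\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:dec}]
Let $v=\int(p-q)\,db$, $y=x-Lq$ and $\beta=\int db$. Balance says that $Lv=\beta y$. It also allows us to replace $\dot Lp$ by $\dot L(p-q)$ in $I(b)$. Since $x-Lp=y-L(p-q)$,
\[ \int\ip{\dot Lp}{x-Lp}\,db=\ip{\dot Lv}{y}-\int\ip{\dot L(p-q)}{L(p-q)}\,db . \]
Lemma~\ref{l:path}(b) bounds the last integral. It remains to show $|\ip{\dot Lv}{y}|\le r_q\Delta(v)$. If $Lv\ne0$, then $y=\pm r_qLv/\|Lv\|$, and this follows from Lemma~\ref{l:path}(b). If $Lv=0$, it follows from Lemma~\ref{l:path}(c).
\end{proof}

The total mass $\beta$ may be arbitrarily small because of cancellation, and it is essential that it does not appear in the bound. We call $q$ the \emph{anchor}.

\section{Low-Distortion Homeomorphisms}\label{sec:flow}

\subsection{From Balanced Measures to Flows}

Let $Q\subset\R^D$ be nonempty and compact. Let $B$ be either the space $C(Q)$ with the maximum norm or, for finite $Q$, the space $\R^Q$ with any norm. In both cases the functionals on $B$ are signed measures on $Q$. Let $k$ be one of the two profiles
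\[ k(r)=\ln r\qquad\text{or}\qquad k(r)=e^{-r^2/2}, \]
and put $\omega(r)=k'(r)/r$, which is $r^{-2}$ or $-e^{-r^2/2}$. For the logarithm, assume that $G$ is injective on $Q$ and let $\Omega=\{(x,\theta):x\notin L_\theta Q\}$. For the Gaussian, let $\Omega=\R^D\times[0,\pi/2]$.

\begin{lemma}[Flow Lemma]\label{l:flow}
Let $\gamma>0$. Suppose that $I(b)\le\gamma$ whenever $(x,\theta)\in\Omega$, $\|\nu\|_{B^*}\le1$, and $db=\omega(r_p)\,d\nu$ is balanced at $(x,\theta)$. Then there is a homeomorphism $\Psi$ of $\R^D$ such that
\begin{equation}\label{eq:flow}
\big\|\,p\mapsto k(\|\Psi(x)-Gp\|)-k(\|x-p\|)\,\big\|_B\le2\gamma .
\end{equation}
For the Gaussian this holds for all $x$. For the logarithm it holds for all $x\notin Q$, and $\Psi=G$ on $Q$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:flow}]
If $x$ moves with velocity $V$, then $k(r_p)$ has derivative
\[ A_{x,\theta,V}(p)=\omega(r_p)\ip{V-\dot L_\theta p}{x-L_\theta p}. \]

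\emph{A velocity at each point.} Fix $(x,\theta)\in\Omega$. The number $\inf_V\|A_{x,\theta,V}\|_B$ is the distance from the function $\omega(r_p)\ip{\dot Lp}{x-Lp}$ to the subspace of functions $\omega(r_p)\ip{V}{x-Lp}$, $V\in\R^D$. A functional $\nu$ annihilates this subspace exactly when $\omega(r_p)\,d\nu$ is balanced. By the Hahn--Banach theorem the distance is at most $\gamma$. So some $V$ satisfies
\begin{equation}\label{eq:vel}
\|A_{x,\theta,V}\|_B<\tfrac54\gamma .
\end{equation}

\emph{A smooth field.} Since $Q$ is compact, the same $V$ satisfies~\eqref{eq:vel} in a neighborhood of $(x,\theta)$. Condition~\eqref{eq:vel} is convex in $V$. A smooth partition of unity therefore gives a smooth field $V(x,\theta)$ on $\Omega$ that satisfies it everywhere. Along any solution of $\dot x=V(x,\theta)$ on $[0,\pi/2]$, the function $p\mapsto k(r_p)$ changes by at most $\frac\pi2\cdot\frac54\gamma<2\gamma$ in $B$. We define $\Psi(x)$ as the endpoint of the solution starting at $L_0x$. As $L_0$ is an isometry, \eqref{eq:flow} follows once we know that solutions exist on the whole interval.

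\emph{The Gaussian profile.} Here $V=0$ satisfies~\eqref{eq:vel} for all $\theta$ and all $x$ outside some ball. Multiply the field by a smooth compactly supported function with values in $[0,1]$ that equals $1$ on this ball. By convexity, \eqref{eq:vel} still holds. The field now has compact support, so its flow is complete and $\Psi$ is a diffeomorphism.

\emph{The logarithmic profile.} The norm of $B$ dominates a multiple of the maximum norm. So there is a $\Lambda$ such that $|\frac{d}{d\theta}\ln r_p|\le\Lambda$ for all $p\in Q$ along every solution. A solution thus stays in a compact subset of $\Omega$, in both directions of time, and extends to $[0,\pi/2]$. Hence $\Psi$ is a diffeomorphism from $\R^D\setminus Q$ onto $\R^D\setminus GQ$. Setting $\Psi=G$ on $Q$ makes it a bijection of $\R^D$. It is continuous at each $p\in Q$, because $G$ is continuous and $\|\Psi(x)-Gp\|\le e^{2\Lambda}\|x-p\|$ for $x\notin Q$. By invariance of domain it is a homeomorphism.
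\end{proof}

The first consequence is deterministic. Its hypothesis is the convex hull distortion of~\cite{NN}.

\begin{theorem}\label{thm:det}
Let $P\subset\R^D$ be compact, with at least two points, and let $0<\eta\le1/2$. Let $G:\R^D\to\R^t$ be linear with $\Delta\le\eta$ on $\conv S_P$. Then $G|_P$ extends to a homeomorphism $\Psi$ of $\R^D$ such that
\[ e^{-24\eta}\|x-p\|\le\|\Psi(x)-Gp\|\le e^{24\eta}\|x-p\|\qquad\text{for all }x\in\R^D,\ p\in P. \]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
The hypothesis makes $G$ injective on $P$ and gives the inequalities for $x\in P$. We apply the Flow Lemma with the logarithm and $B=C(P)$. Let $db=r_p^{-2}d\nu$ be balanced, where $\nu$ has total variation at most $1$. Choose the anchor $q\in P$ that minimizes $r_q$. For all $p\in P$ we have $\|L(p-q)\|\le r_p+r_q\le2r_p$, and so $\|p-q\|\le4r_p$ by Lemma~\ref{l:path}(a).

Thus $r_q(p-q)/r_p^2$ lies in $4\conv S_P$. Since $S_P$ is symmetric, $r_q\int(p-q)\,db$ lies in the closure of $4\conv S_P$. The first term in Lemma~\ref{l:dec} is therefore at most $4\eta$. The second is at most $\int 2r_p\cdot4\eta r_p\cdot r_p^{-2}\,d|\nu|\le8\eta$. So we may take $\gamma=12\eta$.
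\end{proof}

\subsection{Anchors under a Random Projection}

When $t$ is much smaller than $\log n$, some pairs of points may be distorted arbitrarily badly. We then measure the quality of an anchor on average.

Let $P$ be finite with a probability measure $\mu$, let $s\ge2$, and let $G$ be a Gaussian projection. Almost surely $G$ is injective on $P$. For an anchor $q\in P$ put $v_q=0$ and
\[ v_p=\frac{p-q}{\ell_p},\qquad \ell_p=\min(\|p-q\|,\|G(p-q)\|)\qquad(p\ne q), \]
and define
\[ Z_q=\sup_{\|h\|_{s'}\le1}\Delta\Big(\int h(p)v_p\,d\mu\Big)+\|p\mapsto\Delta(v_p)\|_s . \]
This random variable does not depend on $x$ or $\theta$. By Lemma~\ref{l:path}(a), $\ell_p\le\|L(p-q)\|\le r_p+r_q$. Substituting $p-q=\ell_pv_p$ in Lemma~\ref{l:dec} and using H\"older's inequality, we get, for every balanced $db=g\,d\mu$ and every $q\in P$,
\begin{equation}\label{eq:anchor}
I(b)\le Z_q\,\big\|p\mapsto(r_p+r_q)^2g(p)\big\|_{s'} .
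\end{equation}

\begin{lemma}\label{l:anchor}
If $s\ge2$ and $t\ge30s$, then $(\E Z_q^s)^{1/s}\le C_1\sqrt{s/t}$ for every $q\in P$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:anchor}]
For $p\ne q$ write $v_p=\kappa_pu_p$, where $u_p=(p-q)/\|p-q\|$ and $\kappa_p=\max(1,1/\|Gu_p\|)$. Set $u_q=0$ and $\kappa_q=1$. The set $T=\{\int hu_p\,d\mu:\|h\|_{s'}\le1\}$ does not depend on $G$. It lies in the unit ball, and
\[ w(T)=\E\|p\mapsto\ip{g}{u_p}\|_s\le\big(\E|N(0,1)|^s\big)^{1/s}\le\sqrt s . \]

Let $\xi_p=\kappa_p$ if $\kappa_p>2$, and $\xi_p=0$ otherwise. Given $\|h\|_{s'}\le1$, split $\int hv_p\,d\mu=v'+v''$ according to whether $\kappa_p\le2$ or $\kappa_p>2$. Then $v'\in2T$. When $\kappa_p>2$ we have $\|v_p\|=\xi_p$ and $\|Gv_p\|=1\le\xi_p$, so $\|v''\|$ and $\|Gv''\|$ are at most $\|\xi\|_s$. Moreover,
\[ \Delta(v'+v'')\le\Delta(v')+\|v''\|+\|Gv''\|\qquad\text{and}\qquad\Delta(v_p)\le2\Delta(u_p)+\xi_p . \]
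Therefore
\[ Z_q\le2\sup\nolimits_T\Delta+2\|p\mapsto\Delta(u_p)\|_s+3\|\xi\|_s . \]

We bound the $s$-th root of the $s$-th moment of each term. For the first it is $O(\sqrt{s/t})$ by~\eqref{eq:mom}. The same holds for the second, by Fubini's theorem and~\eqref{eq:mom} for singletons. For the third, \eqref{eq:small} and $t\ge30s$ give
\[ \E\xi_p^s\le\sum_{j\ge1}2^{(j+1)s}(2^{-j}\sqrt e)^t\le\sum_{j\ge1}\big(4^s(\sqrt e/2)^t\big)^j\le2e^{-t/7}. \]
Hence $(\E\|\xi\|_s^s)^{1/s}\le2e^{-t/(7s)}=O(\sqrt{s/t})$.
\end{proof}

\subsection{Removing the Remaining Dimensions}

Write points of $\R^D$ as $(y,z)\in\R^t\times\R^{D-t}$. The distances from $(y,z)$ to $GP$ depend only on $y$ and $\|z\|$. The following standard computation exploits this symmetry.

\begin{lemma}\label{l:sym}
Let $Y$ be open in the half-space $\R^t\times[0,\infty)$. Put $Y^0=Y\cap(\R^t\times\{0\})$, $X=\{(y,z):(y,\|z\|)\in Y\}$ and $d=D-t-1$. Then
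\[ \Hg_j(X)\cong\Hg_j(Y)\oplus\Hg_{j-d}(Y,Y^0), \]
naturally with respect to inclusions of the sets $Y$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:sym}]
Fix a point $z_0$ of the unit sphere $S^d\subset\R^{D-t}$, and embed $Y$ in $X$ by $(y,a)\mapsto(y,az_0)$. The map $(y,z)\mapsto(y,\|z\|)$ is a retraction, so $\Hg_j(X)\cong\Hg_j(Y)\oplus\Hg_j(X,Y)$.

The map $((y,a),z)\mapsto(y,az)$ is a proper surjection of pairs
\[ \big(Y\times S^d,\ (Y^0\times S^d)\cup(Y\times\{z_0\})\big)\longrightarrow(X,Y), \]
and is a bijection between the complements of the subspaces. It thus induces a homeomorphism of the quotient spaces. Both pairs are triangulable, so it induces an isomorphism in relative homology~\cite[Proposition~2.22]{Hatcher}. The pair on the left is $(Y,Y^0)\times(S^d,z_0)$, whose homology in degree $j$ is $\Hg_{j-d}(Y,Y^0)$ by the K\"unneth formula. All these maps commute with inclusions.
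\end{proof}

\section{Proof of Main Results}\label{sec:main}

In this section $G$ is a Gaussian projection, $\e\in(0,1]$ and $\delta\in(0,1/2]$, and $C$ is a sufficiently large absolute constant.

\subsection{Distances and Distance-Based Filtrations}

\begin{theorem}\label{thm:homeo}
Let $P\subset\R^D$ have at least two points, and suppose that
\begin{enumerate}
\item[(i)] $P$ has $n$ points and $t\ge C\e^{-2}\ln(n/\delta)$, or
\item[(ii)] $P$ is compact and $t\ge C\e^{-2}\big(w(S_P)^2+\ln(1/\delta)\big)$.
\end{enumerate}
Then, with probability at least $1-\delta$, the map $G|_P$ extends to a homeomorphism $\Psi$ of $\R^D$ such that
\begin{equation}\label{eq:main}
e^{-\e}\|x-p\|\le\|\Psi(x)-Gp\|\le e^{\e}\|x-p\|
\end{equation}
for all $x\in\R^D$ and $p\in P$. Suppose instead that
\begin{enumerate}
\item[(iii)] $P$ is finite with a probability measure $\mu$, $m\in(0,1/2]$, and $t\ge C\e^{-2}\ln(1/(m\delta))$.
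\end{enumerate}
Then, with probability at least $1-\delta$, there is a homeomorphism $\Psi$ of $\R^D$ such that, for every $x$, the points $p$ violating~\eqref{eq:main} have measure at most $m$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:homeo}]
We have $w(\conv S_P)=w(S_P)$. In case (ii), Theorem~\ref{thm:dev} therefore gives $\Delta\le\e/24$ on $\conv S_P$ with probability at least $1-\delta$, and Theorem~\ref{thm:det} applies. Case (i) follows, since then $w(S_P)^2=O(\ln n)$.

In case (iii), let $s=\ln(2/(m\delta))>2$ and $\eta=eC_1\sqrt{s/t}$. For large $C$ we have $t\ge30s$ and $8e\eta\le\e$. Let $Q=\{q\in P:Z_q\le\eta\}$. By Lemma~\ref{l:anchor} and Markov's inequality, each point lies outside $Q$ with probability at most $e^{-s}=m\delta/2$. So $\mu(P\setminus Q)\le m/2$ with probability at least $1-\delta$. Assume that this event occurs.

We apply the Flow Lemma to $Q$, with the logarithm and $B=L^s(\mu|_Q)$. The measures to be tested are $db=r_p^{-2}h\,d\mu$, with $h$ supported on $Q$ and $\|h\|_{s'}\le1$. Choose $q\in Q$ minimizing $r_q$. Then $(r_p+r_q)^2\le4r_p^2$ on $Q$, and~\eqref{eq:anchor} gives $I(b)\le4\eta$. We obtain a homeomorphism such that, for $x\notin Q$,
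\[ \int_Q\Big|\ln\frac{\|\Psi(x)-Gp\|}{\|x-p\|}\Big|^s\,d\mu(p)\le(8\eta)^s\le e^{-s}\e^s . \]
The points of $Q$ violating~\eqref{eq:main} thus have measure at most $e^{-s}\le m/2$. This proves the claim for $x\notin Q$. A point $x\in Q$ is a limit of points outside $Q$ that all have the same set of violators, since $P$ is finite. The inequalities~\eqref{eq:main} pass to the limit.
\end{proof}

\begin{remark}
For constant $\delta$ and $\min(n,D)^{-0.49}\le\e\le1/4$, the dimension in (i) is optimal: some $n$-point sets need dimension $\Omega(\e^{-2}\log n)$ just to preserve their pairwise distances~\cite{LN}. Composing $\Psi$ with $(y,z)\mapsto(y,\|z\|)$ gives a terminal embedding into $\R^{t+1}$ that is continuous everywhere.
\end{remark}

Given $\Phi$, define on the half-space $\R^t\times[0,\infty)$
\[ \bar F(y,a)=\Phi\Big(\big(\sqrt{\|y-Gp\|^2+a^2}\,\big)_{p\in P}\Big),\qquad Y_\alpha=\{\bar F<\alpha\}. \]
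The boundary part $Y_\alpha^0$ is the sublevel set of the distance-based function of $GP$ in $\R^t$.

\begin{theorem}\label{thm:ph}
Let $P$ have $n\ge2$ points and let $t\ge C\e^{-2}\ln(n/\delta)$. With probability at least $1-\delta$, the following holds for all additively stable $\Phi$ and all degrees $j$. The sublevel module of $F$ on $\R^D$ in degree $j$ is $\e$-interleaved with
\[ \Hg_j(Y_\alpha)\oplus\Hg_{j-(D-t-1)}(Y_\alpha,Y_\alpha^0). \]
This module is zero for $t<j<D-t-1$. If $\Phi$ is nondecreasing in each coordinate, it is isomorphic to $\Hg_j(Y^0_\alpha)$. On the same event, these statements hold for all multiplicatively stable $\Phi$, with multiplicative $e^\e$-interleavings.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:ph}]
Let $\Psi$ be given by Theorem~\ref{thm:homeo}(i); it does not depend on $\Phi$. Put $F^G(y,z)=\bar F(y,\|z\|)$. By~\eqref{eq:main} and stability, $F$ and $F^G\circ\Psi$ differ by at most $\e$, or by a factor of at most $e^\e$. So the modules of $F$ and $F^G$ are interleaved, and Lemma~\ref{l:sym} computes the latter.

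The second summand vanishes for $j<D-t-1$. The first vanishes for $j>t$, because $Y_\alpha$ is homotopy equivalent to its interior, an open subset of $\R^{t+1}$. If $\Phi$ is nondecreasing, shrinking $z$ to $0$ is a deformation retraction of every set $\{F^G<\alpha\}$ onto $Y^0_\alpha$.
\end{proof}

The second summand is needed in general. For $\Phi(r)=|r_p-1|/(r_p+1)$, with $p$ a fixed data point, the sublevel sets at levels $0<\alpha<1$ have the homotopy type of $S^{D-1}$.

\begin{corollary}\label{cor:alg}
Let $P$ have $n\ge2$ points and let $\e\le1/2$. Suppose that $\Phi$ is $1$-Lipschitz for the maximum norm and vanishes when $\max_pr_p\ge1$. With probability at least $1-1/n$, the diagrams of $F$ in all degrees can be computed within bottleneck distance $O(\e)$ using
\[ O(nD\e^{-2}\log n)+n^{O(\e^{-2}\log(1/\e))} \]
arithmetic operations and evaluations of $\Phi$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
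Apply Theorem~\ref{thm:homeo}(i) with $\delta=1/n$. If some $\|x-p\|\ge e^\e$, then $F(x)=F^G(\Psi(x))=0$. Otherwise all distances change by $O(\e)$. So $|F-F^G\circ\Psi|=O(\e)$, and by Lemma~\ref{l:sym} it suffices to approximate the modules of $Y_\alpha$ and $(Y_\alpha,Y^0_\alpha)$.

The function $\bar F$ is $1$-Lipschitz and vanishes outside the open unit half-ball centered at any point $o\in GP$. Take a grid of cubes of diameter $\e$ in the half-space, with a vertex at $o$. Let $N$ be the union of the cubes meeting the closed half-ball. A volume comparison shows that $N$ has $(C/\e)^{t+1}$ cells. Both $N$ and the half-space are star-shaped about $o$. They retract radially onto the half-ball, preserving $\bar F$ and the boundary hyperplane, so we may restrict to $N$.

Filter $N$ by the maximum of $\bar F$ over the vertices of each cell. This filtration is $\e$-interleaved by inclusions with that of $\bar F$, also on the boundary. Its absolute and relative persistence are computed by matrix reduction. If the required $t$ is at least $D$, use the same grid directly in $\R^D$.
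\end{proof}

\subsection{Gaussian Kernel Machines}

Let $f_h^G(x)=\int h(p)K(x,Gp)\,d\mu(p)$ be the machine with the same coefficients on the projected points.

\begin{theorem}\label{thm:kernel}
Let $\sigma>0$, let $P\subset\R^D$ be finite with a probability measure $\mu$, and let $t\ge C\e^{-2}\ln(1/\delta)$. With probability at least $1-\delta$ there is a homeomorphism $\Psi$ of $\R^D$ such that
\[ |f_h(x)-f_h^G(\Psi(x))|\le\e\qquad\text{for all }x\in\R^D\text{ and all }h\text{ with }\|h\|_2\le1 . \]
For every such $h$ and in every degree, the superlevel modules of $f_h^+$ on $\R^D$ and of $(f_h^G)^+$ on $\R^t$ are then $\e$-interleaved.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Rescale so that $\sigma=1$. Let $s=4+\ln(1/\delta)$ and $\eta=eC_1\sqrt{s/t}$. For large $C$ we have $t\ge30s$ and $8\eta\le\e$. Regard $Z$ as a function of the anchor. By Lemma~\ref{l:anchor}, Fubini's theorem and Markov's inequality, $\|Z\|_4\le\|Z\|_s\le\eta$ with probability at least $1-\delta$. Assume that this event occurs.

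We apply the Flow Lemma with the Gaussian profile and $B=L^2(\mu)$. Let $db=e^{-r_p^2/2}h\,d\mu$ be balanced, with $\|h\|_2\le1$, and put $\psi_p=(1+r_p^2)e^{-r_p^2/2}$. We have $(r_p+r_q)^2\le(1+r_p^2)(1+r_q^2)$ and $s'\le4/3$. So~\eqref{eq:anchor} and H\"older's inequality give, for \emph{every} $q\in P$,
\[ I(b)\le Z_q(1+r_q^2)\|\psi h\|_{4/3}\le Z_q(1+r_q^2)\|\psi\|_4 . \]
We now average over the anchors. Multiply by $\psi_q$ and use $(1+u)^2e^{-u/2}\le4$ for $u\ge0$:
\[ I(b)\,\psi_q\le4Z_q\|\psi\|_4 . \]
Taking the $L^4(\mu)$ norm in $q$ and cancelling $\|\psi\|_4>0$ yields $I(b)\le4\|Z\|_4\le4\eta$. The Flow Lemma provides $\Psi$ with
\[ \|p\mapsto K(x,p)-K(\Psi(x),Gp)\|_2\le8\eta\le\e\qquad\text{for all }x . \]
The first claim follows by Cauchy--Schwarz. Taking positive parts does not increase the error, so the modules of $f_h^+$ and $(f_h^G)^+$ on $\R^D$ are $\e$-interleaved. Finally, $f_h^G(y,z)=e^{-\|z\|^2/2}f_h^G(y,0)$. Hence shrinking $z$ to $0$ is a deformation retraction of every superlevel set of $(f_h^G)^+$ onto its intersection with $\R^t$.
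\end{proof}

\begin{remark}
Replacing $h$ by $-h$ covers the sublevel sets at negative levels. One more logarithmic factor covers all bandwidths and many other kernels at once. Indeed, take $\e\le1/2$ and $m=\e$ in Theorem~\ref{thm:homeo}(iii). The resulting $\Psi$ has error at most $2\e$ for every sum $\sum a_pk_p(\|x-p\|)$ with $|a_p|\le\mu(p)$, $0\le k_p\le1$ and $r|k_p'(r)|\le1$, and Lemma~\ref{l:sym} applies as before.
\end{remark}

The dimension in Theorem~\ref{thm:kernel} cannot be improved, even if the images of the points are chosen freely.

\begin{theorem}\label{thm:lower}
Let $\e\le10^{-3}$ and let $n\ge\e^{-2}$ be even. Let $P$ be the standard basis of $\R^n$, with $\mu$ uniform and $\sigma=1$. For $q_1,\dots,q_n\in\R^t$ put $g_h=\frac1n\sum_ih_iK(\cdot,q_i)$. If the degree-$0$ superlevel modules of $f_h^+$ and $g_h^+$ are $\e$-interleaved for all $h\in\{\pm1\}^n$, then $t\ge c\e^{-2}$.
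\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In degree $0$, the maps out of a nonempty superlevel set are nonzero. So an interleaving forces $|\sup f_h^+-\sup g_h^+|\le\e$. By Cauchy--Schwarz in the reproducing kernel Hilbert space of $K$,
\[ \sup f_h^2\le\iint h(p)h(q)K(p,q)\,d\mu\,d\mu=e^{-1}\Big(\frac1n\sum_ih_i\Big)^2+\frac{1-e^{-1}}n . \]
Since $f_1(0)=e^{-1/2}$, we get $0.6\le\max g_1\le0.61$. If $\sum h_i=0$, we get $g_h\le2\e$ everywhere.

Given $y$, let $h$ be $+1$ on the larger half of the values $K(y,q_i)$ and $-1$ on the rest. Then $g_h(y)$ is the mean absolute deviation of these values from their median. Therefore
\begin{equation}\label{eq:flat}
\frac1{n^2}\sum_{i,j}|K(y,q_i)-K(y,q_j)|\le4\e\qquad\text{for all }y\in\R^t .
\end{equation}

Translate the $q_i$ so that $g_1$ is maximal at $0$. By~\eqref{eq:flat} at $y=0$, at most a fraction $40\e\le0.04$ of the indices have $K(0,q_i)<1/2$. The others satisfy $\|q_i\|\le2$. Since $g_1(q_i)\le0.61$, at most a fraction $0.77$ of the pairs have $K(q_i,q_j)\ge0.8$. So at least a fraction $0.15$ of the pairs satisfy $\|q_i\|,\|q_j\|\le2$ and $\|q_i-q_j\|\ge1/2$.

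Fix such a pair and draw $y$ from $N(0,t^{-1}\mathrm{Id})$. The variable $\ln K(y,q_i)-\ln K(y,q_j)$ is Gaussian, with standard deviation at least $1/(2\sqrt t)$. Its absolute value is thus at least $1/(4\sqrt t)$ with probability at least $0.6$. With probability at least $3/4$ we have $\|y\|\le2$, and then both kernel values are at least $e^{-8}$. The two events occur together with probability at least $1/3$. Averaging~\eqref{eq:flat} over $y$ gives $4\e\ge0.15\,e^{-8}/(12\sqrt t)$.
\end{proof}

\subsection{The Gaussian Kernel Power Distance}

\begin{corollary}\label{cor:gkpd}
Let $\sigma>0$, let $P$ have $n\ge2$ points, and let $t\ge C\e^{-2}\ln(n/\delta)$. Let $F_{GP}$ be the GKPD of $GP$, with the weights recomputed from $GP$. With probability at least $1-\delta$, the sublevel modules of $F_P$ on $\R^D$ and of $F_{GP}$ on $\R^t$ are multiplicatively $e^\e$-interleaved in every degree.
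\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:gkpd}]
Theorem~\ref{thm:ph} gives the claim when the old weights are kept. After rescaling $\e$ and $\delta$ by constants, it suffices to show that for $\e\le1/2$ each weight changes by a factor $1\pm O(\e)$. This needs an argument, because the terms of $W$ in~\eqref{eq:gkpd} may nearly cancel.

Let $\sigma=1$, and translate the data point under consideration to $0$. Write $K_p=K(0,p)$, so that $K(p,q)=K_pK_qe^{\ip pq}$. Then
\[ W(0)=M^2+\|v\|^2+\iint\rho\,d\mu\,d\mu, \]
where
\[ M=\int(1-K_p)\,d\mu,\qquad v=\int K_p\,p\,d\mu,\qquad \rho(p,q)=K_pK_q\big(e^{\ip pq}-1-\ip pq\big). \]
The double integral equals $\sum_{j\ge2}\|\int K_p\,p^{\otimes j}d\mu\|^2/j!$, so $W(0)\ge M^2+\|v\|^2$. With $a_p=\min(1,\|p\|^2)$ we have $\int a_p\,d\mu\le3M$.

By Theorem~\ref{thm:dev} and a union bound, we may assume that $G$ preserves within $1\pm\e$ the squared lengths of $v$, of all $p-q$, and of all $p/\|p\|\pm q/\|q\|$ with $p,q\ne0$. Over all choices of the origin these are $O(n^3)$ vectors. By polarization, $\ip pq$ changes by at most $\e\|p\|\|q\|$.

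Let primes denote the quantities computed from $GP$. Since $|K_p'-K_p|\le\e\|p\|^2e^{-\|p\|^2/4}$, both $|M'-M|$ and $\|v'-Gv\|$ are $O(\e M)$. We claim that $|\rho'-\rho|=O(\e a_pa_q)$.

If $\|p\|,\|q\|\ge1$, then both terms of $\rho=K(p,q)-K_pK_q(1+\ip pq)$ change by $O(\e)$. Otherwise, say $\|p\|\le1$. Write $\rho=e^{-N/2}(e^u-1-u)$, with $N=\|p\|^2+\|q\|^2$ and $u=\ip pq$. On the segment from $(N,u)$ to $(N',u')$, the first coordinate is at least $\|q\|^2/2$, and the second is at most $2\|p\|\|q\|$ in absolute value. Using $|\partial_N\rho|\le u^2e^{|u|-N/2}$ and $|\partial_u\rho|\le|u|e^{|u|-N/2}$, we get
\[ |\rho'-\rho|=O\Big(\e\|p\|^2\|q\|^2(1+\|q\|^2)e^{2\|q\|-\|q\|^2/4}\Big)=O(\e a_pa_q). \]
This proves the claim. The double integral therefore changes by $O(\e M^2)$, and
\[ |W'(0)-W(0)|=O(\e)(M^2+\|v\|^2)=O(\e)W(0).\qedhere \]
\end{proof}

\section{Conclusion}\label{sec:concl}

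Up to a homeomorphism of the ambient space and a small relative error in all distances to the data, a point cloud can be replaced by its random projection. Dimensionality reduction for PH thus needs only the stability of the filtration function, rather than a description of its sublevel sets by balls.

Several questions remain. We have not shown that $\Psi^{-1}$ can be evaluated efficiently, which would allow representative cycles to be lifted from the projection. The error in Theorem~\ref{thm:kernel} scales with the norm of the coefficients, and we do not know an oblivious reduction whose error scales with the smaller reproducing kernel norm. Finally, Theorem~\ref{thm:lower} concerns all machines on a point set at once. For a single machine, a data-dependent method such as principal component analysis might need fewer dimensions.

\end{document}
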